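# The Minimax Cost of Missing Counts in Long Panel Count Studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mobile health studies repeatedly ask participants how many events occurred since the last prompt, and some of these counts go missing. Moreno et al. (2020a) estimate the mean function from such data by functional EM, and analyze it when the number $K$ of prompts is bounded. We determine how the error of the best estimator grows with $K$. Suppose that prompts fall in regularly spaced windows, that each count is at most $b\ge4$ and is missing independently with known probability $\epsilon$, and that cumulative counts have variance at most $\sigma^2$, where $1\le\sigma\le bK$. Once the number $n$ of participants exceeds an explicit threshold, the minimax squared error for the end-of-study mean is of order
$$\frac1n\left[\sigma^2+\frac{\epsilon K}{1-\epsilon}\min\left\{b^2,\frac{\sigma^2}{\log^2(e/\epsilon)}\right\}\right].$$
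If $n\to\infty$ and then $b\to\infty$, the error is $(\sigma^2/n)[1+\pi^2\epsilon K/\log^2(e/\epsilon)]$, up to a factor that tends to one as $\epsilon\to0$, uniformly in $K$. In the same limit, with common prompt times, functional EM has worst-case error $(\sigma^2/n)[1+(4K-3)\epsilon/(1-\epsilon)]$. In this setting it can therefore be improved by a squared logarithm, and by no more.

## 1. Introduction

Behavioral studies often summarize a recurrent event, such as smoking, by the mean cumulative number of events. In Ecological Momentary Assessment (EMA), a phone prompts each participant several times a day to report the count since the previous prompt. The result is panel count data with many observations per participant. Moreno et al. (2020a) formulated the problem in which some of these counts are missing, and proposed a functional EM algorithm for it. Their main empirical finding concerns the mean number of cigarettes smoked by the end of a study.

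With complete data this quantity is easy to estimate. Each participant's counts are added, and the totals are averaged. If cumulative counts have variance at most $\sigma^2$, the mean squared error is at most $\sigma^2/n$, whatever the number $K$ of prompts. One missing count, however, makes all later cumulative counts unavailable, and in a long study almost nobody has a complete record. The existing guarantees treat $K$ as a constant, so they do not say what this costs.

With common prompt times, functional EM fills a gap with the average reported by other participants. Each gap then contributes the full variance of the hidden count. One might hope to remove nearly all of this error. A bound on cumulative variance forces a long record to correct itself, so a participant's other reports carry information about what was hidden.

We show that, in the worst case, this information is worth a factor of order $\log^2(1/\epsilon)$. We work with prompts in regularly spaced windows, bounded counts, bounded cumulative variance, and counts missing completely at random. There are three contributions.

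1. We prove a finite-sample lower bound for all estimators. It holds even when no interval contains more than four events.
2. We construct an unbiased estimator that tapers its weights around each missing count. Together with ordinary inverse probability weighting, it matches the lower bound up to absolute constants once $n$ exceeds an explicit threshold.
3. We find the sharp constant $\pi^2$ in the limit of large samples, a large bound on counts, and small $\epsilon$. In this limit a participant can lose $o(\log^2K)$ reports on average at no first-order cost. Functional EM with common prompt times tolerates only $o(1)$.

## 2. Related Work

Wellner and Zhang (2000) and Lu et al. (2007) study mean function estimation from complete panel counts. The closest work to ours is Moreno et al. (2020a), which adapts the EM analyses of Balakrishnan et al. (2017) and Wu et al. (2016) to study consistency with missing counts. Its published version (Moreno et al., 2020b) adds an $n^{-1/3}$ error bound. Both assume bounded $K$, and neither gives a lower bound. To our knowledge, the minimax dependence on $K$ and $\epsilon$ was not previously known.

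**Efficiency with Missing Data.** Inverse probability weighting goes back to Horvitz and Thompson (1952). Robins et al. (1994) developed its augmented form, which our estimator takes, and the associated efficiency theory. For nonmonotone patterns in fixed dimension, Berrett (2024) expresses the efficient variance as the value of an optimization problem over functions, and constructs an estimator attaining it. He solves that problem explicitly for monotone patterns and for independent coordinates. Our setting has $2^K$ patterns and strongly dependent coordinates, and we evaluate the worst-case risk uniformly in $K$.

**Rigidity and Interpolation.** For some point processes with small fluctuations, the count in a region is determined by the points outside it (Ghosh and Peres, 2017; Ghosh and Lebowitz, 2016). The usual proof uses a slowly decaying test function, and our taper borrows this idea. Bufetov et al. (2015) relate rigidity to Kolmogorov's interpolation criterion. Luz and Moklyachuk (2016) study minimax linear interpolation over classes of spectra. These works recover hidden values within one realization. We estimate an unknown mean from records with many random gaps, without stationarity, and our lower bound covers nonlinear estimators of integer data.

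## 3. Model

### 3.1. Complete Data

Let $N$ be a counting process on $[0,K]$ with $N(0)=0$ and mean function $\Lambda^*(t)=\mathbb EN(t)$. Prompts occur at times $T_1<\dots<T_K=K$, and $T_0=0$. The counts are $X_j=N(T_j)-N(T_{j-1})$, with means $\mu_j$. The target is
$$\theta=\Lambda^*(K)=\sum_{j=1}^K\mu_j .$$
For $x\in\mathbb R^K$, write $Sx$ for the vector of partial sums, $(Sx)_k=x_1+\dots+x_k$.

### 3.2. Missing Data

Let $R_j=1$ if $X_j$ is reported, and $R_j=0$ otherwise. We observe $n$ independent copies of $(T,R,R\odot X)$, where $\odot$ is the elementwise product. Each count is missing with probability $\epsilon\in(0,1)$. Throughout,
$$p=1-\epsilon,\qquad v=\frac{\epsilon}{1-\epsilon},\qquad \ell=\log\frac e\epsilon .$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 4. Tapered Weighting Algorithm

Ordinary inverse probability weights $R_k/p$ drop abruptly to zero at a missing count. We spread this drop over many scales.

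### 4.1. Taper

Let $L\ge1$ be an integer with
$$L-1\le\frac1{v\ell^4}\le L. \tag{1}$$
For $k=1,\dots,L$, let $g_k$ be proportional to $\frac1{2k-1}-\frac1{2L}$, normalized so that $\sum_kg_k=1$. For $k\in\mathbb Z$ define
$$h_k=\sum_{i=|k|+1}^{L}g_i .$$
Thus $h_0=1$, $h_k$ is nonincreasing in $|k|$, and $h_k=0$ for $|k|\ge L$.

### 4.2. Weights

Let $Z_j=R_j/p-1$, and set
$$w_k=\prod_{j=1}^K\left(1+Z_jh_{k-j}\right).$$
If $X_k$ is missing, the factor with $j=k$ vanishes, so $w_k=0$. When the $R_j$ are independent, $\mathbb Ew_k=1$.

### 4.3. Algorithm

Assume $n\ge2$.

1. For each participant $i$, compute the weights $w_{ik}$.
2. Compute the leave-one-out means $\hat\mu_k^{(-i)}=\frac1{(n-1)p}\sum_{i'\ne i}R_{i'k}X_{i'k}$.
3. Return $\hat\theta=\frac1n\sum_{i=1}^n\sum_{k=1}^K\left[w_{ik}X_{ik}+(1-w_{ik})\hat\mu_k^{(-i)}\right]$.

## 5. Theory

Section 5.1 lists the assumptions. Section 5.2 defines the minimax risk and a quadratic form used in both lower bounds. Sections 5.3 and 5.4 give the order of the risk, and 5.5 gives the sharp constant. Section 5.6 compares these results with functional EM, and 5.7 treats the mean at all prompts.

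### 5.1. Assumptions

1. The vector $T$ is independent of $N$. It has an arbitrary fixed law with $T_j\in[j-\frac12,j]$ and $T_K=K$.
2. The $R_j$ are i.i.d. Bernoulli$(p)$ and independent of $(N,T)$.
3. $X_j\le b$ almost surely for all $j$, where $b\ge4$ is an integer.
4. $\operatorname{Var}N(T_j)\le\sigma^2$ for all $j$, where $1\le\sigma\le bK$. The variance is over both $N$ and $T$.
5. $\Lambda^*$ is infinitely differentiable on $[0,K]$, with positive derivative.

These imply the assumptions of Moreno et al. (2020a), with their constants taken as $k_0=\tau=K$, $\tau_0=\alpha=\frac12$ and $U_{\rm all}=bK$. Our lower bounds therefore apply within their model.

### 5.2. Minimax Risk and an Energy Form

Let $\mathcal P(\sigma,b)$ be the set of laws of $N$ satisfying these assumptions. Define
$$\mathcal R_n=\inf_{\tilde\theta}\sup_{\mathcal P(\sigma,b)}\mathbb E(\tilde\theta-\theta)^2 .$$
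The estimator may use $\epsilon$, $\sigma$, $b$ and the law of $T$.

Extend $u\in\mathbb R^K$ by zero to $\mathbb Z$. For an integer range $M\ge1$, let
$$H(u)=\sum_{d=1}^M\frac1{d^2}\sum_{k\in\mathbb Z}(u_{k+d}-u_k)^2+\frac5M\sum_ku_k^2 .$$
We also write $H$ for the positive definite $K\times K$ matrix of this form. Note that $H_{jk}=0$ when $|j-k|>M$.

**Lemma 1.** (Energy Bounds) For every $k$ and every interval $I\subset\{1,\dots,K\}$,
$$(H^{-1})_{kk}\le\frac{5+\log M}{\pi^2},\qquad H(1_I)\le2(1+\log M)+\frac{5|I|}M .$$

**Proof.** Appendix A.1.

These two logarithms multiply to give $\ell^2$. The first controls the variance of a process with energy $H$. The second is the energy needed to move one event.

### 5.3. Lower Bound

The main step is to hide one extra event in a process whose cumulative fluctuations are only of order $\ell$.

**Lemma 2.** (Hidden Event) For every $K$ and $\epsilon$, there are laws $P$ and $Q$ for $x\in\{-1,0,1\}^K$ such that:

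(a) $\mathbb E(Sx)_k^2\le121\ell^2$ for all $k$, under both laws;

(b) $\mathbb E_P(Sx)_k=0$ and $\mathbb E_Q(Sx)_k\ge k/(2K)$ for all $k$;

(c) with $R$ independent of $x$, the laws $P^{\rm obs},Q^{\rm obs}$ of $(R,R\odot x)$ satisfy $\chi^2(Q^{\rm obs}\|P^{\rm obs})\le C/(vK)$.

**Proof.** Appendix A.2.

Under $Q$, an event is added at a random position. The observer cannot distinguish this from moving an event to that position from a nearby missing interval. Such a move covers a distance of about $1/\epsilon$ and has energy of order $\ell$. A Gibbs law with inverse temperature of order $1/\ell$ therefore tolerates it.

**Theorem 1.** (Lower Bound) Under Assumptions 1–5, for all $n,K\ge1$ and $\epsilon\in(0,1)$,
$$\mathcal R_n\ge c\left[\frac{\sigma^2}n+\min\left\{b^2,\frac{\sigma^2}{\ell^2}\right\}\min\left\{\frac{vK}n,\frac1{\ell^2}\right\}\right].$$

**Proof.** Appendix A.4.

### 5.4. Upper Bound

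**Lemma 3.** (Tapered Weights) Let $x$ be a random vector independent of $R$, with $\mathbb E(Sx)_k^2\le\sigma^2$ for all $k$. Then $\mathbb E(\sum_kw_kx_k)^2\le\sigma^2W$, where
$$W=1+\frac{\pi^2(vK+\ell^{-4})}{\log^2(L+1)}+\frac{CvK}{\ell^4}.$$

**Proof.** Appendix B.1.

**Theorem 2.** (Minimax Rate) Under Assumptions 1–5, for $n\ge2$, the estimator $\hat\theta$ is unbiased and
$$\operatorname{Var}\hat\theta\le\frac{\sigma^2W}n+\frac{CvK(\sigma^2+vLb^2)}{n^2}. \tag{2}$$
If $n\ge\ell^2(1+vK)+b^2/(p\sigma^2)$, then, up to absolute constants,
$$\mathcal R_n\asymp\frac1n\left[\sigma^2+vK\min\left\{b^2,\frac{\sigma^2}{\ell^2}\right\}\right]. \tag{3}$$

**Proof.** Appendix B.2.

### 5.5. Sharp Constant

For a positive definite matrix $\Gamma$, let $J_R$ be the inverse of its submatrix on the observed indices, padded with zeros. Then $\mathbb EJ_R$ is the observed-data Fisher information for the mean of a Gaussian vector with covariance $\Gamma$. It is invertible because the complete pattern has positive probability.

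**Lemma 4.** (Gaussian Information) For every $K$ and $\epsilon$, there is a positive definite $\Gamma$ such that all partial sums of $G\sim\mathcal N(0,\Gamma)$ have variance at most one, and
$$V:=\mathbf 1^\top(\mathbb EJ_R)^{-1}\mathbf 1\ge(1-o(1))\left(1+\frac{\pi^2\epsilon K}{\ell^2}\right)$$
as $\epsilon\to0$, uniformly in $K$.

**Proof.** Appendix C.1.

Since $\mathcal R_n$ is nondecreasing in $b$, we may define
$$V^-=\lim_{b\to\infty}\liminf_{n\to\infty}\frac{n\mathcal R_n}{\sigma^2},\qquad V^+=\lim_{b\to\infty}\limsup_{n\to\infty}\frac{n\mathcal R_n}{\sigma^2}.$$

**Theorem 3.** (Sharp Constant) Under Assumptions 1–5, as $\epsilon\to0$,
$$V^\pm=(1+o(1))\left(1+\frac{\pi^2\epsilon K}{\log^2(e/\epsilon)}\right),$$
uniformly in $K$, $\sigma$ and the law of $T$. The upper bound is also attained by an estimator that does not know $\epsilon$.

**Proof.** Appendices C.2 and C.3.

**Corollary 1.** If $K\to\infty$ and $\epsilon K/\log^2K\to y\in[0,\infty)$, then $V^\pm\to1+\pi^2y$.

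**Proof.** We have $\epsilon\to0$ and $\ell\ge(1-o(1))\log K$. If $y>0$, then $\ell\sim\log K$. In either case $\epsilon K/\ell^2\to y$. ∎

When $y>0$, the chance of a complete record decays faster than every power of $K$. The risk in Corollary 1 nevertheless stays within a constant factor of the complete-data risk.

### 5.6. Consequences for Functional EM

Take common prompt times $T_j=j$. We run the sample EM algorithm of Moreno et al. (2020a, Section 4.3) over monotone step functions, with $U_{\rm all}=bK$ and initial increments in $[0,b]$. Let $\hat\theta_{\rm EM}$ be the limit of its estimates of $\Lambda^*(K)$.

**Proposition 1.** (Risk of Functional EM) As $n\to\infty$, uniformly over $\mathcal P(\sigma,b)$,
$$n\,\mathbb E(\hat\theta_{\rm EM}-\theta)^2\to\operatorname{Var}N(K)+v\sum_j\operatorname{Var}X_j .$$
The supremum of this limit over $\mathcal P(\sigma,b)$ is of order $\sigma^2+vK\min\{b^2,\sigma^2\}$. It equals $\sigma^2[1+v(4K-3)]$ when $b\ge4\lceil\sigma\rceil$.

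**Proof.** Appendix D.

By (3), the limiting worst-case risk of functional EM is always within a factor $C\ell^2$ of the minimax risk. It is within an absolute constant when $\sigma\ge b\ell$. In the setting of Theorem 3, if $\epsilon K/\ell^2\to\infty$, the ratio is $(4/\pi^2+o(1))\ell^2$.

### 5.7. Extending to the Mean at All Prompts

Let $\theta_k=\mathbb EN(T_k)$, and consider the loss $K^{-1}\sum_k(\tilde\theta_k-\theta_k)^2$. For common prompt times, this is the squared $L^2(\mu)$ distance of Moreno et al. (2020a) divided by $K$.

Theorem 1 and (3) also hold for this loss. For the upper bound, apply the estimators to the first $k$ counts; Appendix B uses only Assumptions 2–4. For the lower bound, each pair of laws in Appendix A.4 separates $\theta_k$ by at least $k/K$ times the separation stated for $\theta$. The two-point bound used there holds in any norm.

## 6. Discussion

Missing counts make the length of a study matter, even when cumulative variance stays bounded. For fixed $\epsilon,\sigma,b$, Theorem 1 shows that no estimator is uniformly consistent if $K$ grows in proportion to $n$. No change to the E-step or the M-step can remove this obstacle. With common prompt times, the possible worst-case gain over functional EM is at most of order $\ell^2$, and tapering attains this order in long studies with $\sigma\le b$.

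The gain is asymptotic in $\epsilon$. At the missingness rate of about 6% in the smoking study of Moreno et al. (2020a), rule (1) gives $L=1$, which means no taper. At such rates the useful conclusion is that functional EM with common prompt times is minimax up to a constant.

Several questions remain. Our proof of the constant $\pi^2$ uses rare participants with large fluctuations, so for fixed $b$ we know only the order of the risk. We have not determined the order for all $n$ below the threshold in Theorem 2. We also do not treat missingness that arrives in bursts, or the error of interpolating $\Lambda^*$ between prompts.

## A. Proofs Related to Theorem 1

### A.1. Proof of Lemma 1

Let $\hat u(t)=\sum_ku_ke^{ikt}$. By Parseval's identity, $H(u)=\frac1{2\pi}\int_{-\pi}^\pi\psi|\hat u|^2$, where
$$\psi(t)=\sum_{d=1}^M\frac{2(1-\cos dt)}{d^2}+\frac5M\ge\pi|t|-\frac{t^2}2+\frac1M .$$
The inequality holds because the infinite series equals $\pi|t|-t^2/2$ and its tail beyond $M$ is at most $4/M$. Fourier inversion and Cauchy–Schwarz give
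$$(H^{-1})_{kk}=\sup_{u\ne0}\frac{u_k^2}{H(u)}\le\frac1\pi\int_0^\pi\frac{dt}{\psi(t)}\le\frac1\pi\left[1+\int_{1/M}^\pi\frac{dt}{t(\pi-t/2)}\right]\le\frac{\pi+\log(2\pi M)}{\pi^2}.$$
The first claim follows since $\pi+\log(2\pi)<5$. For the second, $u=1_I$ satisfies $\sum_k(u_{k+d}-u_k)^2\le2d$. ∎

### A.2. Proof of Lemma 2

**Step 1: The law $P$.** Take $M=\lceil1/\epsilon\rceil$, so that $1\le\epsilon M\le2$ and $\log M\le\ell$. Let $\beta=1/(100\ell)$, $\rho(0)=\frac12$ and $\rho(\pm1)=\frac14$. Define
$$P(x)\propto e^{-\beta H(Sx)/2}\prod_{k=1}^K\rho(x_k).$$
We control $P$ by the positive definiteness argument used for Coulomb gases and lattice Gaussians (Fröhlich and Park, 1978; Banaszczyk, 1993). For $I\subset\{1,\dots,K\}$ and $a\in\mathbb R^K$, put
$$F_I(a)=\sum_{x:\,x_I=0}e^{-\beta H(S(x+a))/2}\prod_{k\notin I}\rho(x_k).$$
There is a centered Gaussian vector $U$ with $e^{-\beta H(Sy)/2}=\mathbb Ee^{i\langle U,y\rangle}$ for all $y$. The characteristic function of $\rho$ is $\cos^2(t/2)$, which is nonnegative. Hence
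$$F_I(a)=\mathbb E\Big[e^{i\langle U,a\rangle}\prod_{k\notin I}\cos^2(U_k/2)\Big]\le F_I(0).$$

If $a$ has entries $\pm1$ on $I$ and is zero elsewhere, this gives $P(x_I=a_I)\le2^{-|I|}P(x_I=0)$. In particular,
$$P(x_j=0)\ge\tfrac12,\qquad P(x_k=-1\text{ for all }k\in I)\le2^{-|I|}. \tag{4}$$
Taking $I=\emptyset$ and $a=-S^{-1}u$, and completing the square, gives
$$\mathbb E_P\exp(\beta u^\top HSx)\le\exp(\beta H(u)/2)\qquad\text{for all }u\in\mathbb R^K. \tag{5}$$
The law $P$ is symmetric, so $\mathbb E_Px=0$. Put $u=t\beta^{-1}H^{-1}e_k$ in (5), where $e_k$ is the $k$th unit vector, and let $t\to0$. With Lemma 1, this yields
$$\mathbb E_P(Sx)_k^2\le(H^{-1})_{kk}/\beta\le100\ell^2 .$$

**Step 2: The law $Q$.** Draw $x\sim P$ and an independent uniform index $j$. If $x_j=0$, change it to $1$. Let $Q$ be the law of the result. Each partial sum changes by at most one, which proves (a). Part (b) follows from (4). Also,
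$$Q-P=\frac1K\sum_{j=1}^K\sum_{x:\,x_j=0}P(x)(\delta_{x+e_j}-\delta_x). \tag{6}$$

**Step 3: Compensation in a missing interval.** Extend $R$ to an infinite i.i.d. sequence, and condition on it. For $k>K$, use the conventions $x_k=0$ and $e_k=0$. Fix $j\le K$, and let $d_1<d_2<\cdots$ be the missing indices after $j$. For $m\ge1$, define $r_{j,m}=d_m-j$ and
$$E_{j,m}=\{x:\ x_j=0,\ x_{d_1}=\dots=x_{d_{m-1}}=-1,\ x_{d_m}\ne-1\}.$$
These events partition $\{x_j=0\}$, and only finitely many are nonempty. By (4), $P(E_{j,m})\le2^{1-m}$.

For $x\in E_{j,m}$, the vector $x'=x+e_j-e_{d_m}$ lies in $\{-1,0,1\}^K$. Let $D_{j,m}$ be the density with respect to $P$ of the signed measure
$$\sum_{x\in E_{j,m}}P(x)(\delta_{x'}-\delta_x).$$

The vectors $x'$ and $x+e_j$ agree on the observed coordinates. The terms of (6) with $R_j=0$ have zero marginal on those coordinates. Thus $Q-P$ has the same observed marginal as the signed measure with density $K^{-1}\sum_{j,m}R_jD_{j,m}$. By Jensen's inequality,
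$$\chi^2(Q^{\rm obs}\|P^{\rm obs})\le\frac1{K^2}\,\mathbb E_R\Big\|\sum_{j,m}R_jD_{j,m}\Big\|^2, \tag{7}$$
where the norm is that of $L^2(P)$.

**Step 4: The size of one term.** We have $Sx'=Sx+u$, where $u$ is the indicator of $[j,d_m)\cap[1,K]$. By Lemma 1,
$$\beta H(u)\le0.04+0.05\,\epsilon r_{j,m}.$$
At most two factors $\rho$ change, so
$$\frac{P(x)}{P(x')}\le4\exp\left(\beta u^\top HSx+\beta H(u)/2\right).$$
The map $x\mapsto x'$ is injective. Cauchy–Schwarz and (5), applied to $2u$, now give
$$\|D_{j,m}\|^2\le\mathbb E_P\left[1_{E_{j,m}}\frac{P(x)}{P(x')}\right]+P(E_{j,m})\le5P(E_{j,m})^{1/2}e^{3\beta H(u)/2}.$$
Therefore
$$\|D_{j,m}\|\le3\cdot2^{-m/4}\exp(0.04\,\epsilon r_{j,m}). \tag{8}$$

**Step 5: Summation.** We finish with a second moment calculation, as is usual for a signal at a random location (Ingster and Suslina, 2003).

Since $H$ has range $M$, the function $D_{j,m}$ depends only on coordinates with index at most $j+r_{j,m}+M$. The move defining $D_{i,m'}$ changes only coordinates with index at least $i$. Hence $D_{i,m'}$ is orthogonal to every function of the first $i-1$ coordinates. It follows that
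$$\langle D_{j,m},D_{i,m'}\rangle=0\qquad\text{if }i-j>r_{j,m}+M .$$

Let $A_j=\sum_{m\ge1}2^{-m/4}\exp(0.05\,\epsilon r_{j,m})$. Since $\epsilon M\le2$,
$$1\{i-j\le r_{j,m}+M\}\le C\exp(0.01\,\epsilon r_{j,m})\exp(-0.01\,\epsilon(i-j)).$$
Combining this with (8), and then using $2ab\le a^2+b^2$, we obtain
$$\Big\|\sum_{j,m}R_jD_{j,m}\Big\|^2\le C\sum_{j\le i}e^{-0.01\epsilon(i-j)}R_jA_jR_iA_i\le\frac C\epsilon\sum_{j=1}^KR_jA_j^2 .$$

The variable $r_{j,m}$ is a sum of $m$ independent geometric variables with mean $1/\epsilon$. Each has moment generating function $\epsilon/(e^{-t}-1+\epsilon)\le\epsilon/(\epsilon-t)$ for $0\le t<\epsilon$. So $\mathbb E\exp(0.1\,\epsilon r_{j,m})\le(10/9)^m$. By Minkowski's inequality,
$$(\mathbb EA_j^2)^{1/2}\le\sum_{m\ge1}\left(2^{-1/4}\sqrt{10/9}\right)^m\le C.$$
Finally, $A_j$ is independent of $R_j$. The right side of (7) is thus at most $Cp/(\epsilon K)=C/(vK)$. ∎

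### A.3. From Count Vectors to Counting Processes

**Lemma 5.** (Embedding) Fix $\gamma\in(0,1]$. Consider any family of laws for $Y\in\{0,\dots,b-2\}^K$ with $\operatorname{Var}(SY)_k\le\sigma^2-\gamma$ for all $k$. Then $\mathcal R_n$ is at least the minimax risk, over this family, for estimating $\mathbb E(SY)_K$ from $n$ copies of $(R,R\odot Y)$.

**Proof.** Let $\phi$ be a smooth density with compact support in $(0,\frac12)$. In the cell $(j-1,j]$, place $Y_j$ events at offsets drawn from $\phi$. Add one background event whose offset has density $(1-\gamma)\phi+\gamma1_{(0,1)}$. All offsets are independent. Then
$$N(T_j)=(SY)_j+B_j,$$
where the background count $B_j\in\{j-1,j\}$ equals $j-1$ with probability at most $\gamma$. The pair $(T,B)$ has a known law and is independent of $Y$.

It follows that $X_j\le b$ and $\operatorname{Var}N(T_j)\le\sigma^2$. The derivative of $\Lambda^*$ is $\gamma+\sum_j(\mathbb EY_j+1-\gamma)\phi(t-j+1)$, which is smooth and positive. So the law of $N$ lies in $\mathcal P(\sigma,b)$, and $\theta=K+\mathbb E(SY)_K$.

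The data $(T,R,R\odot X)$ can be simulated from $(R,R\odot Y)$ without knowing the law of $Y$. Averaging an estimator over this simulation does not increase its risk. ∎

### A.4. Proof of Theorem 1

We use a standard two-point bound (compare Brown and Low, 1996). Suppose that two laws for one participant's data have $\chi^2\le A/n$, and that their targets differ by $\Delta$. The $n$-fold products have $1+\chi^2\le e^A$. If an estimator has risk at most $\mathsf r$ under both laws, Cauchy–Schwarz gives
$$\Delta\le\mathbb E_1|\tilde\theta-\theta_1|+\mathbb E_1|\tilde\theta-\theta_0|\le(1+e^{A/2})\sqrt{\mathsf r}. \tag{9}$$
We apply Lemma 5 with $\gamma=\frac12$. Since $\sigma\ge1$, it suffices to keep the partial sum variances at most $\sigma^2/2$.

*First term.* Choose a nonincreasing $y\in\{0,\dots,b-2\}^K$ whose sum is $\min\{\lfloor\sigma\rfloor,(b-2)K\}$. This sum lies in $[\sigma/2,\sigma]$. Let $Y=\zeta y$, where $\zeta$ is Bernoulli with mean $\frac12$ or $\frac12+\frac1{2\sqrt n}$. The partial sum variances are at most $\sigma^2/4$. Even if $\zeta$ is revealed, $\chi^2\le1/n$. Since $\Delta\ge\sigma/(4\sqrt n)$, (9) gives $\mathcal R_n\ge c\sigma^2/n$.

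*Second term.* Set
$$a=\min\left\{\left\lfloor\frac{b-2}2\right\rfloor,\left\lceil\frac\sigma\ell\right\rceil\right\},\qquad q=\min\left\{1,\frac{\sigma^2}{242a^2\ell^2}\right\},\qquad\delta^2=\min\left\{1,\frac{vK}{nq}\right\}.$$
Let $Y_j=a(1+\zeta x_j)$. Here $\zeta\sim\text{Bernoulli}(q)$ is independent of $x$, and $x$ has law $P$ or $(1-\delta)P+\delta Q$.

By Lemma 2, the partial sum variances are at most $121a^2q\ell^2\le\sigma^2/2$. Even if $\zeta$ is revealed, $\chi^2\le Cq\delta^2/(vK)\le C/n$. The targets differ by at least $aq\delta/2$. So (9) gives
$$\mathcal R_n\ge c\,a^2q\min\{q,vK/n\}.$$
Since $a\ge\min\{b/5,\sigma/\ell\}$, we have $a^2q\ge c\min\{b^2,\sigma^2/\ell^2\}$. Since $a\ell\le\sigma+\ell\le2\sigma\ell$, we have $q\ge c/\ell^2$. Averaging the bounds for the two terms proves the theorem. ∎

## B. Proofs Related to Theorem 2

### B.1. Proof of Lemma 3

For nonempty $A\subset\{1,\dots,K\}$, let $h^A_k=\prod_{j\in A}h_{k-j}$. Expanding the product defining $w_k$ gives
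$$w_k-1=\sum_{A\ne\emptyset}h^A_k\prod_{j\in A}Z_j .$$
The $Z_j$ are independent, with mean zero and variance $v$. So for every square-integrable $y$ independent of $R$,
$$\mathbb E\Big(\sum_k(w_k-1)y_k\Big)^2=\sum_{A\ne\emptyset}v^{|A|}\,\mathbb E\langle h^A,y\rangle^2 . \tag{10}$$
Since $\mathbb Ew_k=1$, the quantity in the lemma is $\mathbb E(Sx)_K^2$ plus (10) with $y=x$.

*Singletons.* Write $g_k=\kappa\left(\frac1{2k-1}-\frac1{2L}\right)$. The normalizing constant satisfies
$$\frac1\kappa=\sum_{k=1}^L\frac1{2k-1}-\frac12\ge\frac12+\frac12\log\frac{2L+1}3\ge\frac12\log(L+1).$$
By the symmetry of $h$,
$$\Big|\sum_{k\in\mathbb Z}(h_k-h_{k-1})e^{ikt}\Big|=2\kappa\left|\sum_{k=1}^L\left(1-\frac{2k-1}{2L}\right)\frac{\sin((2k-1)t/2)}{2k-1}\right| .$$
The last sum is a Fejér mean of the square wave $\frac\pi4\operatorname{sign}(\sin s)$, evaluated at $s=t/2$. The Fejér kernel is a probability density, so this sum has modulus at most $\pi/4$. The display is therefore at most $\pi/\log(L+1)$.

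Let $\xi_k=(Sx)_{\min\{k,K\}}$ for $1\le k\le K+L-1$, and $\xi_k=0$ otherwise. For $1\le j\le K$, the support of $h$ gives
$$\langle h^{\{j\}},x\rangle=\sum_{k\in\mathbb Z}h_{k-j}(\xi_k-\xi_{k-1}).$$
By Parseval's identity and (1),
$$v\sum_{j=1}^K\mathbb E\langle h^{\{j\}},x\rangle^2\le\frac{\pi^2v(K+L-1)\sigma^2}{\log^2(L+1)}\le\frac{\pi^2(vK+\ell^{-4})\sigma^2}{\log^2(L+1)} .$$

*Larger sets.* The sequence $h$ takes values in $[0,1]$ and has total variation $2$. So $h^A$ has finite support and total variation at most $2|A|$. Summation by parts and Minkowski's inequality give
$$\mathbb E\langle h^A,x\rangle^2\le4|A|^2\sigma^2. \tag{11}$$
If $h^A\ne0$, then $A$ has diameter at most $2L-2$. There are at most $K(2L-2)^{m-1}/(m-1)!$ such sets of size $m\ge2$. By (1), $(2L-2)v\le2\ell^{-4}\le2$. Hence
$$\sum_{|A|\ge2,\ h^A\ne0}|A|^2v^{|A|}\le vK\sum_{m\ge2}\frac{m^2(2\ell^{-4})^{m-1}}{(m-1)!}\le\frac{CvK}{\ell^4}. \tag{12}$$
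Adding the contributions proves the lemma. ∎

### B.2. Proof of Theorem 2

Let $x_{ik}=X_{ik}-\mu_k$ and $y_{ik}=R_{ik}X_{ik}/p-\mu_k=x_{ik}+Z_{ik}X_{ik}$. Then
$$\hat\theta-\theta=\frac1n\sum_i\sum_kw_{ik}x_{ik}+\frac1{n(n-1)}\sum_{i\ne i'}U_{ii'},\qquad U_{ii'}=\sum_k(1-w_{ik})y_{i'k}.$$
The first term is centered. By Lemma 3, its variance is at most $\sigma^2W/n$.

The variable $U_{ii'}$ has mean zero given either participant. So the second term is centered and uncorrelated with the first, and its variance is at most $2\mathbb EU_{12}^2/(n(n-1))$. By (11),
$$\mathbb E\langle h^A,y_2\rangle^2=\mathbb E\langle h^A,x_2\rangle^2+v\sum_k(h_k^A)^2\mathbb EX_k^2\le4|A|^2\sigma^2+2vLb^2 .$$
Equations (10) and (12) now give $\mathbb EU_{12}^2\le CvK(\sigma^2+vLb^2)$. This proves (2).

We always have $\log(L+1)\ge\log2$. For $\epsilon\le\frac12$, (1) also gives
$$\log(L+1)\ge\ell-2-4\log\ell. \tag{13}$$
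Hence $\log(L+1)\ge c\ell$ for every $\epsilon$, and $W\le C(1+vK/\ell^2)$. The condition on $n$ implies
$$\frac{\sigma^2+vLb^2}n\le\frac{\sigma^2}{\ell^2}+(v+\ell^{-4})p\sigma^2\le\frac{C\sigma^2}{\ell^2}.$$
Thus $\operatorname{Var}\hat\theta\le C(\sigma^2+vK\sigma^2/\ell^2)/n$.

The ordinary weighted estimator $(np)^{-1}\sum_{i,k}R_{ik}X_{ik}$ is unbiased, with variance at most $(\sigma^2+vKb^2)/n$. The better of the two estimators gives the upper bound in (3). The lower bound is Theorem 1, since $vK/n\le\ell^{-2}$. ∎

## C. Proofs Related to Theorem 3

### C.1. Proof of Lemma 4

Take $M=\lceil\ell/\epsilon\rceil$ and $\ell'=6+\log M$, so that $\ell'/\ell\to1$ as $\epsilon\to0$. By Lemma 1, the diagonal entries of $(\pi^2/\ell')H^{-1}$ are at most one. Raise the last diagonal entry to one, and call the resulting matrix $\Sigma$. Let $\Gamma=S^{-1}\Sigma S^{-\top}$, so that $SG$ has covariance $\Sigma$. Then
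$$\mathbf 1^\top\Gamma\mathbf 1=1,\qquad y^\top\Gamma^{-1}y\le\frac{\ell'}{\pi^2}H(Sy)\quad\text{for all }y. \tag{14}$$

Let $a=(\mathbb EJ_R)^{-1}\mathbf 1$ and $\omega=J_Ra$. Then $\mathbb E\omega=\mathbf 1$, and $\omega_k=0$ when $R_k=0$. Since $J_R\Gamma J_R=J_R$,
$$V=\mathbb E\,\omega^\top\Gamma\omega=1+\mathbb E(\mathbf 1-\omega)^\top\Gamma(\mathbf 1-\omega).$$

We bound the last term using a random test vector. Let $s_k=1-R_k$ and $\lambda=1/\ell$. Starting from $u_0=0$, define for $1\le k\le K$
$$y_k=s_k(1-\lambda u_{k-1})-\epsilon,\qquad u_k=u_{k-1}+y_k .$$
Equivalently,
$$u_k=(1-\lambda\epsilon)u_{k-1}+(s_k-\epsilon)(1-\lambda u_{k-1}). \tag{15}$$
Hence $\mathbb Eu_k=\mathbb Ey_k=0$. Since $\omega_ks_k=0$, we also have $\mathbb E\omega_ky_k=-\epsilon$. Thus $\mathbb E(\mathbf 1-\omega)^\top y=\epsilon K$. By Cauchy–Schwarz and (14),
$$(\epsilon K)^2\le(V-1)\frac{\ell'}{\pi^2}\,\mathbb EH(u). \tag{16}$$

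It remains to bound $\mathbb EH(u)$. By (15), the moments $\nu_k=\mathbb Eu_k^2$ satisfy
$$\nu_k=[1-\lambda\epsilon(2-\lambda)]\nu_{k-1}+\epsilon p .$$
So $\nu_k\le1/\lambda=\ell$, and the increments of $\nu_k$ are nonincreasing. Also, $\mathbb Eu_{k+d}u_k=(1-\lambda\epsilon)^d\nu_k\ge(1-d\lambda\epsilon)\nu_k$. For $0\le k<k+d\le K$, these facts give
$$\mathbb E(u_{k+d}-u_k)^2\le d(\nu_{k+1}-\nu_k)+2d\lambda\epsilon\nu_k=d\epsilon(p+\lambda^2\nu_k)\le d\epsilon(1+\lambda).$$

With $u$ extended by zero, the final bound also holds when $k<0<k+d\le K$. At most $d$ further terms are nonzero, namely those with $k\le K<k+d$, and each has mean at most $\ell$. Therefore
$$\mathbb EH(u)\le(1+\log M)[(1+\lambda)\epsilon K+\ell]+\frac{5K\ell}M\le\ell'[(1+\lambda)\epsilon K+\ell].$$
Substituting in (16),
$$V\ge1+\frac{\pi^2}{\ell'^2}\cdot\frac{(\epsilon K)^2}{(1+\lambda)\epsilon K+\ell}\ge1-\frac{\pi^2\ell}{\ell'^2}+\frac{\pi^2\epsilon K}{(1+\lambda)\ell'^2}.$$
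This proves the lemma. ∎

### C.2. Lower Bound in Theorem 3

We show that $V^-\ge V$ by converting the Gaussian model into counts. We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a smooth family of positive mass functions on a finite set has Fisher information at most $I$ for $|t|\le t_0$. Then every estimator of $t$ from $n$ samples has worst-case squared error at least $1/(nI+\pi^2/t_0^2)$.

Keep the notation of C.1, and let $f(g)=a^\top\Gamma^{-1}g$. Then $\mathbb E[f(G)\mathbf 1^\top G]=V$. Moreover, $\mathbb E[f(G)\mid R,R\odot G]=\omega^\top G$, whose second moment is $V$.

For a positive integer $r$, form $G^{(r)}$ by clipping each coordinate of $G$ to $[-r,r]$ and rounding toward zero to a multiple of $1/r$. Its law is symmetric and finitely supported, and $G^{(r)}\to G$ in $L^2$. Put
$$V_r=\mathbb E[f(G^{(r)})\mathbf 1^\top G^{(r)}],\qquad I_r=\mathbb E\left(\mathbb E[f(G^{(r)})\mid R,R\odot G^{(r)}]\right)^2 .$$
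Then $V_r\to V$. Conditioning on the finer data $(R,R\odot G)$ can only increase the second moment, so $\limsup_rI_r\le V$. For large $r$ we have $I_r>0$, since $V_r>0$ and the complete pattern has positive probability.

Fix $\eta\in(0,1)$, take $r$ large, and let $q=(1-\eta)\sigma^2/r^2$. With an independent $\zeta\sim\text{Bernoulli}(q)$, define
$$Y=r^2\mathbf 1+\zeta rG^{(r)}\in\{0,\dots,2r^2\}^K .$$
Under the parameter $t$, multiply the mass function of $G^{(r)}$ by $1+tf$. For small $|t|$ this is a probability law, since $\mathbb Ef(G^{(r)})=0$.

If $r$ is large and then $t_0$ is small, all partial sum variances are at most $(1-\eta/2)\sigma^2$ for $|t|\le t_0$. Lemma 5 then applies with $\gamma=\eta/2$ and any $b\ge2r^2+2$. The target is $Kr^2+qrV_rt$. When $\zeta$ is revealed, the Fisher information is continuous in $t$ and equals $qI_r$ at zero. Apply van Trees, let $n\to\infty$, and then let $t_0\to0$. This gives
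$$\liminf_{n\to\infty}n\mathcal R_n\ge\frac{(qrV_r)^2}{qI_r}=(1-\eta)\sigma^2\frac{V_r^2}{I_r}.$$
Letting $r\to\infty$ and $\eta\to0$ gives $V^-\ge V$. Lemma 4 completes the lower bound. ∎

### C.3. Upper Bound in Theorem 3

By (2), $V^+\le W$. By (13), $W\le(1+o(1))(1+\pi^2\epsilon K/\ell^2)$ as $\epsilon\to0$, uniformly in $K$.

Now suppose that $\epsilon$ is unknown. In the following estimates $K$, $b$ and $\epsilon$ are fixed, and the bounds are uniform over $\mathcal P(\sigma,b)$.

Use the first $\lceil n^{3/4}\rceil$ participants to compute the missing fraction $\hat\epsilon$ and the means $\hat\mu_k\in[0,b]$ of the reported counts. Set $\hat\mu_k=0$ if there is no report, and return zero if $\hat\epsilon\in\{0,1\}$. Otherwise compute weights $\hat w$ from $\hat\epsilon$. Average $\sum_k[\hat\mu_k+\hat w_{ik}(X_{ik}-\hat\mu_k)]$ over the remaining participants, and clip the result to $[0,bK]$.

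By Hoeffding's inequality, $|\hat\epsilon-\epsilon|\le n^{-1/4}$ with probability $1-o(1/n)$. On this event, for large $n$, the chosen taper length satisfies (1) by continuity. Also $\hat w=w+O(n^{-1/4})$, where $w$ uses that length and the true $\epsilon$.

Given the first group, the bias before clipping is $\sum_k(\mathbb E\hat w_k-1)(\mu_k-\hat\mu_k)$. Since $\mathbb E\|\hat\mu-\mu\|^2=O(n^{-3/4})$, this bias contributes $O(n^{-5/4})$ to the risk. By Lemma 3, the conditional variance contributes at most $(\sigma^2W+o(1))/n$. The same upper bound follows. ∎

## D. Proof of Proposition 1

With $T_j=j$, the sample objective separates over intervals. Its maximizer has increments
$$\Delta\Lambda_j^{(t+1)}=\frac1n\sum_i\left[R_{ij}X_{ij}+(1-R_{ij})\Delta\Lambda_j^{(t)}\right]\in[0,b],$$
so the cap $U_{\rm all}$ is respected. Let $n_j=\sum_iR_{ij}$ and $n_{jk}=\sum_iR_{ij}R_{ik}$. If $n_j\ge1$, the $j$th increment converges to the mean of the reported counts.

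Condition on $R$, and suppose that every $n_j\ge np/2$. Then $\hat\theta_{\rm EM}$ is unbiased, with variance
$$\sum_{j,k}\frac{n_{jk}}{n_jn_k}\operatorname{Cov}(X_j,X_k).$$
The coefficient $n\,n_{jk}/(n_jn_k)$ is at most $4/p^2$. It converges almost surely to $1$ for $j\ne k$ and to $1/p$ for $j=k$. The complementary event has exponentially small probability, and the error is always at most $bK$. This proves the uniform limit.

We have $\operatorname{Var}X_1\le\sigma^2$ and $\operatorname{Var}X_j\le\min\{b^2,4\sigma^2\}$ for all $j$. This gives both upper bounds on the supremum.

For the lower bounds, let $a=\min\{\lfloor b/4\rfloor,\lceil\sigma\rceil\}$. Let $\zeta$ be symmetric on $\{-a,0,a\}$, with variance $\min\{a^2,\sigma^2\}$. Set $N(j)=2aj+(-1)^j\zeta$ for $j\ge1$, and place events uniformly within each interval. All counts lie in $[0,4a]$ and $\Lambda^*(t)=2at$, so this law belongs to $\mathcal P(\sigma,b)$. The limit for it equals
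$$\min\{a^2,\sigma^2\}\,[1+v(4K-3)].$$
This gives the exact value when $b\ge4\lceil\sigma\rceil$, and the term $cvK\min\{b^2,\sigma^2\}$ in general. The term $c\sigma^2$ comes from the first construction in A.4 with a fair coin, for which $\operatorname{Var}N(K)\ge\sigma^2/16$. ∎
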